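\documentclass[a4paper,11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{remark}[theo]{Remark}
\newtheorem{assumption}[theo]{Assumption}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\wh}{\widehat}

\title{Minimax estimation of the mean diffusion coefficient\\ when every SDE path has its own coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We observe $N$ independent scalar diffusion paths on $[0,1]$, started at $0$, each at $n$ equidistant times. Every path has its own time-homogeneous drift and diffusion functions, drawn from an unknown joint distribution. The drifts are continuous and uniformly bounded. The squared diffusion coefficients are bounded away from zero and infinity and lie in a H\"older ball of smoothness at least one. A path reveals its diffusion coefficient only where it goes, and where it goes depends on a drift that cannot be recovered. We prove that, if $n\geq N^{1+\delta}$ for some $\delta>0$ and $N$ is large, the minimax quadratic risk for the mean squared diffusion coefficient on a compact interval lies between $N^{-1}e^{c\Lambda(N)}$ and $N^{-1}e^{C\Lambda(N)}$, where $\Lambda(N)=(\log N/\log\log N)^{2/3}$ and $c,C>0$ are constants. The rate is therefore $N^{-1+o(1)}$, but it is slower than the parametric rate by more than any power of $\log N$. For $n\geq N^2$, the upper bound extends to all bounded Lipschitz functionals of the diffusion coefficient on the interval. For $\mathcal C^1$ coefficients with uniformly bounded derivatives, we also determine exactly what the law of a continuously observed path identifies. It identifies the law of the diffusion coefficient, but not the mean drift.
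\end{abstract}

\section{Introduction}

We study the stochastic differential equations
\begin{equation}\label{eq:model}
dX^j_t=b_j(X^j_t)\,dt+\sigma_j(X^j_t)\,dW^j_t,\qquad t\in[0,1],\quad X^j_0=0,\quad j=1,\dots,N.
\end{equation}
The $W^j$ are independent Brownian motions. The pairs of functions $(b_j,\sigma_j)$ are unobserved, independent of the $W^j$, and i.i.d.\ with an unknown law $\Pi$. The data are the values $X^j_{i/n}$ for $0\le i\le n$ and $1\le j\le N$. Our main target is the mean squared diffusion coefficient
\[
m_\Pi(x)=\int\sigma^2(x)\,\Pi(db,d\sigma)
\]
on a compact interval. No parametric form is imposed on $\Pi$ or on the functions it generates, and the dependence between $b_j$ and $\sigma_j$ is arbitrary.

\subsection{Motivation}

Repeated short paths usually come from different assets, patients or cells. The nonparametric theory for the diffusion coefficient nevertheless gives all of them the same function $\sigma$. This assumption is what allows $N$ paths of $n$ points to be pooled into one regression sample of size $Nn$, as in \citet{ella2024,ella2025}.

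When the assumption fails, pooling aims at the wrong function. Let $f_{b,\sigma}$ be the expected occupation density of a path with coefficients $(b,\sigma)$. As $N,n\to\infty$, the pooled least squares contrast at a function $a$ tends, up to a constant, to $\iint(a-\sigma^2)^2f_{b,\sigma}\,dx\,d\Pi$. Its minimizer is
\[
x\longmapsto\frac{\int\sigma^2(x)f_{b,\sigma}(x)\,d\Pi}{\int f_{b,\sigma}(x)\,d\Pi}.
\]
For example, let $b=0$ and let $\sigma$ be one of two constants $\kappa_0<\kappa_1$ with equal probabilities. The minimizer equals $\kappa_0\kappa_1$ at the origin and tends to $\kappa_1^2$ at infinity, while $m_\Pi\equiv(\kappa_0^2+\kappa_1^2)/2$.

One can instead estimate each $\sigma_j$ from its own path and then average. However, $\sigma_j(x)$ is seen only if path $j$ reaches $x$ before time $1$, so the paths available at $x$ form a selected sample. The classical correction divides by the probability of selection \citep{horvitz1952}. Here that probability depends on $b_j$, which cannot be estimated from one short path. Even the law of $b_j$ is not identifiable. It is thus not clear that $m_\Pi$ can be estimated at any polynomial rate.

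\subsection{Related works}

For a single path, nonparametric estimation of $\sigma^2$ was studied by \citet{florens1993}, \citet{hoffmann1999} and \citet{comte2007}. For $N$ paths with a common diffusion coefficient, estimators were proposed by \citet{denis2024} and \citet{ella2024}. The latter obtains the quadratic risk $(Nn)^{-2\beta/(2\beta+1)}$ on compact intervals for $n\propto N$ and smoothness $\beta>3/2$. Our starting point is \citet{ella2025}, who proves a lower bound of this order for $n\propto N^2$ and $\beta\ge4$, using hypotheses with zero drift. \citet{ribordy2026} obtains minimax rates for multidimensional paths under conditions on the time step, again with a common coefficient.

Differences between paths are usually modelled by random effects; see \citet{picchini2010}, \citet{comte2013} and, for effects in the diffusion coefficient, \citet{delattre2015,delattre2018}. In these works the coefficients have a specified form and the effects are finite-dimensional. When the effect multiplies a known diffusion function, any piece of a path reveals $\sigma_j$ everywhere, and no selection occurs.

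In functional data analysis, \citet{cai2011} give the minimax rate for the mean of random curves when the design does not depend on the curves. It is $1/N$ for dense designs. Partially observed curves are treated by \citet{kraus2015} when the observation window is independent of the curve, and by \citet{liebl2019} under a specific form of dependence. We know of no earlier minimax result for the model~\eqref{eq:model}.

Our proofs use several known ideas. Statistics whose expectation is exactly or approximately free of a latent effect appear in panel data analysis \citep{bonhomme2012,dhaene2023}. The branching structure of the crossing numbers of a random walk goes back to \citet{harris1952}, \citet{knight1963} and \citet{kesten1975}. Giving such fields a real intensity parameter is the additivity property of \citet{shiga1973}, which also underlies Markov loop ensembles \citep{lejan2011}. Chebyshev polynomials are a standard tool for linear functionals of mixing distributions \citep{wu2019,polyanskiy2019}. The new step is to reweight one short path so that it imitates a whole range of intensities, and then to extrapolate to intensity zero.

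\subsection{Main contributions}

Set
\[
\Lambda(u)=\Big(\frac{\log u}{\log\log u}\Big)^{2/3}.
\]
The following results hold under the boundedness, ellipticity and H\"older conditions of Section~\ref{sec:framework}.
\begin{enumerate}
\item We construct explicit signed weights that correct the selection for all admissible coefficients at once, without estimating any drift (Proposition~\ref{prop:weights}). For $n\ge N^{1+\delta}$ they give an estimator of $m_\Pi$ with quadratic risk at most $N^{-1}e^{C\Lambda(N)}$ on a compact interval (Theorem~\ref{thm:upper}). For $n\ge N^2$ the same bound holds for every bounded Lipschitz functional of $\sigma^2$ on that interval (Theorem~\ref{thm:functional}).
\item No estimator of $m_\Pi$ has worst-case risk below $N^{-1}e^{c\Lambda(N)}$, even with continuously observed paths (Theorem~\ref{thm:lower}). For $n\ge N^{1+\delta}$, this determines the minimax risk up to the constant in the exponent.
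\item For $\mathcal C^1$ coefficients with uniformly bounded derivatives, we give a necessary and sufficient condition for two laws $\Pi$ to produce the same law of the continuous path (Theorem~\ref{thm:ident}).
\end{enumerate}

\subsection{Outline of the paper}

Section~\ref{sec:framework} contains the assumptions, the weights and the estimator. Upper bounds and identifiability are in Section~\ref{sec:upper}, and the lower bound is in Section~\ref{sec:lower}. Section~\ref{sec:conclusion} lists what remains open. All proofs are in Section~\ref{sec:proofs}.

\section{Framework and assumptions}\label{sec:framework}

Fix $B,R>0$, $0<\kappa_0<\kappa_1$ and $\beta\ge1$. Let $\Theta$ be the set of pairs $(b,\sigma)$ of continuous functions on $\R$ that satisfy the next two assumptions.

\begin{assumption}\label{ass:bounds}
For all $x\in\R$, $|b(x)|\le B$ and $\kappa_0\le\sigma(x)\le\kappa_1$.
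\end{assumption}

\begin{assumption}\label{ass:holder}
With $d$ the largest integer strictly below $\beta$, the function $\sigma^2$ has a derivative of order $d$ which is $(\beta-d)$-H\"older on $\R$ with constant $R$.
\end{assumption}

We equip $\Theta$ with the topology of locally uniform convergence, and write $\mathcal P$ for the set of all Borel probability measures on $\Theta$. For $(b,\sigma)\in\Theta$ the equation has a unique weak solution, whose law depends measurably on the coefficients \citep{stroock1979}. By the Landau--Kolmogorov inequality, $\sigma^2$ is Lipschitz, uniformly over $\Theta$. The upper bounds use no further smoothness.

\subsection{Definitions and notations}

We write $\P_{b,\sigma}$ for the law of the solution $X$ started at $0$ and run for all $t\ge0$, and $(\mathcal F_t)$ for its filtration. The expectation under the model~\eqref{eq:model} is $\E_\Pi$. We set $\Delta=1/n$ and call the multiples of $\Delta$ \emph{grid times}.

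The estimation interval $I$ is compact with nonempty interior, and $A>0$ is such that $I\subset[-A,A]$. The norms of $L^2(I)$ and $\mathcal C(I)$ are $\|\cdot\|$ and $\|\cdot\|_\infty$. The minimax risk is
\[
\mathcal R_{N,n}=\inf_{\wh m}\,\sup_{\Pi\in\mathcal P}\E_\Pi\big[\|\wh m-m_\Pi\|^2\big],
\]
where the infimum is over all estimators based on the discrete data.

A \emph{lattice path} is a finite sequence $\gamma=(\gamma_0,\dots,\gamma_l)$ of integers with $\gamma_0=0$ and steps $\pm1$. It is a \emph{loop} if $\gamma_l=0$. For $p\in(0,1)^{\Z}$, we write $\mathbf E_p$ for the expectation under which $(S_l)_{l\ge0}$ is the Markov chain started at $0$ that moves from $i$ to $i+1$ with probability $p_i$, and to $i-1$ otherwise.

\subsection{Weights that correct the selection}

We need a weight that vanishes unless the path has covered $[-A,A]$, and whose expectation is almost one whatever the coefficients are. The next proposition provides it for random walks.

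\begin{prop}\label{prop:weights}
Let $h,q,L>0$. There are $C$ and $J_0$ such that the following holds for every integer $J\ge J_0$, with $H=\lfloor hJ^2\rfloor$. There is a real function $g$ on lattice paths, depending only on $(J,h,q)$, with these properties.
\begin{enumerate}
\item[(i)] $g(\gamma)=0$ unless $\gamma$ is a loop that visits both $-J$ and $J$.
\item[(ii)] For every lattice path of length $H$, \ $\sum_{l\le H}|g(\gamma_0,\dots,\gamma_l)|\le\overline w:=e^{C\Lambda(J)}$.
\item[(iii)] The weight $w(\gamma_0,\dots,\gamma_H)=\sum_{l\le H}g(\gamma_0,\dots,\gamma_l)$ satisfies
\[
\big|\mathbf E_p[w(S_0,\dots,S_H)]-1\big|\le J^{-q}\qquad\text{whenever}\qquad\sup_i|p_i-\tfrac12|\le L/J.
\]
\end{enumerate}
\end{prop}

The formula for $g$ is Equation~\eqref{eq:g}. It rests on the fact that the likelihood ratio of a loop, relative to the symmetric walk, is the exponential of a linear function of its edge crossing numbers. If the crossing numbers followed a convolution semigroup $(Q_\alpha)_{\alpha>0}$, the mean likelihood ratio would be $e^{\alpha\theta}$ for a single unknown number $\theta$. We choose $Q_\alpha$ so that, for a long range of $\alpha$, it can be imitated by reweighting short loops that visit $\pm J$. Polynomial extrapolation to $\alpha=0$ then returns the value $1$ with very high accuracy, whatever $\theta$ is.

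\subsection{Nonparametric estimation of the mean squared diffusion coefficient}\label{subsec:estimator}

Fix $\delta>0$, and take $w$ from Proposition~\ref{prop:weights} with
\begin{equation}\label{eq:tuning}
J=\lceil N^{\delta/8}\rceil,\qquad q=8/\delta,\qquad h=\frac{\kappa_0^2}{16A^2}.
\end{equation}
Put $\eta=A/J$. We read a lattice path from each observed path $X$. Let $\wh T_0=0$ and $\wh S_0=0$. Let $\wh T_{l+1}$ be the first grid time $t>\wh T_l$ with $|X_t-\eta\wh S_l|\ge\eta$, and set
\[
\wh S_{l+1}=\wh S_l+\operatorname{sgn}\big(X_{\wh T_{l+1}}-\eta\wh S_l\big).
\]
The weight of the path is $\wh w=w(\wh S_0,\dots,\wh S_H)$ if $\wh T_H\le1/2$, and $\wh w=0$ otherwise.

For $x\ge0$, let $\tau_x$ be the first grid time at which $X\ge x$. For $x<0$, use $X\le x$ instead. The response at $x$ is
\[
U(x)=n\,(X_{\tau_x+\Delta}-X_{\tau_x})^2\,\one_{\{\tau_x\le1/2\}}.
\]
By property (i),
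\begin{equation}\label{eq:cover}
\wh w\ne0\quad\Longrightarrow\quad\tau_x\le1/2\ \text{ for all }x\in I.
\end{equation}
With $\wh w^j$ and $U^j$ computed from path $j$, the estimator is
\begin{equation}\label{eq:estimator}
\wh m(x)=\frac1N\sum_{j=1}^N\wh w^j\,U^j(x),\qquad x\in I.
\end{equation}
It uses $\kappa_0$, $A$ and $\delta$. It does not use $B$, $\kappa_1$, $\beta$ or $R$.

\section{Upper bound of the risk of estimation}\label{sec:upper}

\subsection{The mean and other functionals}

\begin{theo}\label{thm:upper}
Let $\delta>0$. There is a constant $C>0$ such that, for all large $N$ and all $n\ge N^{1+\delta}$, the estimator~\eqref{eq:estimator} satisfies
\[
\sup_{\Pi\in\mathcal P}\,\sup_{x\in I}\,\E_\Pi\big[(\wh m(x)-m_\Pi(x))^2\big]\le\frac{e^{C\Lambda(N)}}{N}.
\]
\end{theo}

For smaller $n$, the theorem can be applied to the first $\lfloor n^{1/(1+\delta)}\rfloor$ paths. Hence, for every $\delta'>0$, we have $\mathcal R_{N,n}\le C_{\delta'}\min(N,n)^{-1+\delta'}$ for all $N$ and $n$.

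The weights do not depend on the quantity being averaged, so they also serve for other features of the law of $\sigma^2$, such as its covariance function. Let $\ell=\lceil\sqrt n\rceil$ and, for a grid time $t\le1/2$,
\[
\overline U_t=\frac n\ell\sum_{i=0}^{\ell-1}\big(X_{t+(i+1)\Delta}-X_{t+i\Delta}\big)^2.
\]
When $\wh w\neq0$, let $\wh a\in\mathcal C(I)$ interpolate $x\mapsto\overline U_{\tau_x}$ linearly between $n+1$ equidistant points that span $I$. Otherwise put $\wh a=0$.

\begin{theo}\label{thm:functional}
Take $\delta=1$ in~\eqref{eq:tuning}. There is a constant $C>0$ such that, for all large $N$, all $n\ge N^2$ and every $1$-Lipschitz map $\Phi:\mathcal C(I)\to[-1,1]$,
\[
\sup_{\Pi\in\mathcal P}\E_\Pi\bigg[\Big(\frac1N\sum_{j=1}^N\wh w^j\,\Phi(\wh a^j)-\int\Phi(\sigma^2_{|I})\,d\Pi\Big)^2\bigg]\le\frac{e^{C\Lambda(N)}}N.
\]
\end{theo}

\subsection{What the law of a path identifies}

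Since $I$ and $\Phi$ are arbitrary, the law of a path on $[0,1]$ determines the law of $\sigma$ on the whole real line. For smoother coefficients we can say exactly what else it determines. Let $\Theta_1$ be the set of $(b,\sigma)\in\Theta$ with $b,\sigma\in\mathcal C^1(\R)$ and $|b'|\le B$. For such a pair, set
\begin{equation}\label{eq:potential}
\phi(y)=\exp\Big(\int_0^y\frac{b}{\sigma^2}\Big),\qquad V=\frac{\sigma^2\phi''}{2\phi}.
\end{equation}
Up to sign and a change of variable, $V$ is the drift-dependent part of the potential in the transition density formula of \citet{dacunha1986}, which is the main tool of \citet{ella2025}.

\begin{theo}\label{thm:ident}
Two probability measures on $\Theta_1$ give the same law to $(X^1_t)_{t\in[0,1]}$ if and only if they give the same law to $(\sigma,V)$ and the same conditional expectation of $b(0)$ given $(\sigma,V)$.
\end{theo}

For example, take $\sigma\equiv1$. The constant drifts $\pm\mu$ with equal probabilities produce the same law as the single drift $\mu\tanh(\mu x)$, since $V=\mu^2/2$ in both cases. So the mean drift is not identifiable. This example and the mechanism behind the ``if'' part are classical \citep{rogers1981,fitzsimmons1998}. The theorem shows that there is no other obstruction.

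\section{Lower bound of the risk of estimation}\label{sec:lower}

A factor of the form $e^{c\Lambda(N)}$ cannot be avoided.

\begin{theo}\label{thm:lower}
There is a constant $c>0$ such that, for all large $N$,
\[
\inf_{\wh m}\,\sup_{\Pi\in\mathcal P}\E_\Pi\big[\|\wh m-m_\Pi\|^2\big]\ge\frac{e^{c\Lambda(N)}}N,
\]
where the infimum is over all estimators based on the continuous paths $(X^j_t)_{t\in[0,1]}$, $j\le N$. A bound of the same form holds for the quadratic risk at any fixed point $x\ne0$.
\end{theo}

The proof uses two smooth diffusion coefficients and a one-parameter family of smooth drifts with arbitrarily small Lipschitz constants. Requiring Lipschitz drifts, as in \citet{ella2025}, would therefore not change the rate.

Theorems~\ref{thm:upper} and~\ref{thm:lower} together give, for $n\ge N^{1+\delta}$ and large $N$,
\begin{equation}\label{eq:main}
\frac1N\exp\bigg(c\Big(\frac{\log N}{\log\log N}\Big)^{2/3}\bigg)\le\mathcal R_{N,n}\le\frac1N\exp\bigg(C\Big(\frac{\log N}{\log\log N}\Big)^{2/3}\bigg).
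\end{equation}

The exponent $2/3$ has the same origin in both proofs. Covering a fixed distance in time $\tau$ has probability about $e^{-c/\tau}$. Extrapolating a polynomial of degree $K$ from $[\tau,1]$ to $0$ multiplies errors by about $e^{cK\sqrt\tau}$. The two costs balance at $1/\tau\asymp K^{2/3}$. A polynomially small bias calls for $K\asymp\log N/\log\log N$.

\begin{remark}
The loss relative to $1/N$ is due to the drift. Suppose that $b_j=0$ and that the paths are observed continuously. Each path is then a time-changed Brownian motion, which is observed at least until time $\kappa_0^2$. The event $\mathcal E$ that this Brownian motion covers $[-A,A]$ by time $\kappa_0^2$ has a known positive probability. The weight $\one_{\mathcal E}/\P(\mathcal E)$ gives an unbiased estimator with risk $O(1/N)$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

Let every path have its own coefficients in $\Theta$. With $n\ge N^{1+\delta}$ observations per path, the mean squared diffusion coefficient can be estimated on compact intervals at the nearly parametric rate~\eqref{eq:main}, although the drifts that govern the selection are not identifiable.

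Three questions remain open. First, we have not matched the constants $c$ and $C$ in~\eqref{eq:main}, and the weights are not designed for moderate sample sizes. Second, for $n\le N$ we have an upper bound but no sharp rate; the smoothness $\beta$ should matter when $n$ is small. Third, the construction uses time homogeneity and the order structure of the line. It does not cover time-dependent drifts or higher dimensions.

\section{Proofs}\label{sec:proofs}

The constants $c,C>0$ may change from line to line. They depend only on the fixed parameters of the statement being proved, and never on $N$, $n$, $J$, $\alpha$, $p$, or the pair $(b,\sigma)\in\Theta$. We write $\mathcal T_K$ for the Chebyshev polynomial of degree $K$. For $y\ge1$,
\begin{equation}\label{eq:cheb}
\tfrac12\big(y+\sqrt{y^2-1}\big)^K\le\mathcal T_K(y)\le\big(y+\sqrt{y^2-1}\big)^K.
\end{equation}

\subsection{Proof of Proposition~\ref{prop:weights}}

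Throughout, $J$ is large. Set
\[
K=\Big\lceil\frac{5(q+1)\log J}{\log\log J}\Big\rceil,\qquad\omega=K^{2/3},\qquad\varepsilon=\omega/J.
\]
Then $\omega\asymp\Lambda(J)$, $e^\omega=J^{o(1)}$, $\omega^2/\log J\to\infty$ and $K^{-K/4}\le J^{-q-1}$. Only $H$ steps of the walk are used, so we may assume that $p_i=1/2$ for $|i|>H$.

\subsubsection*{Crossing numbers}

Index the edges of $\Z$ by $e\in\Z\setminus\{0\}$, where edge $e$ joins $e-\operatorname{sgn}e$ to $e$. The next edge outwards is $e'=e+\operatorname{sgn}e$. A loop crosses edge $e$ the same number $k_e$ of times in each direction. Its length is $2|k|$, where $|k|=\sum_ek_e$. The probability that the walk begins with a given loop is
\begin{equation}\label{eq:loopprob}
4^{-|k|}Z(k),\qquad Z(k)=\prod_ez_e^{k_e},\qquad
z_e=\begin{cases}4p_{e-1}(1-p_e),&e>0,\\4(1-p_{e+1})p_e,&e<0.\end{cases}
\end{equation}
A loop is specified by the order of the departures from each site. The only constraint is that the last departure from each visited site other than $0$ points inwards. So the number of loops with crossing numbers $k$ is
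\begin{equation}\label{eq:count}
\mathcal N(k)=\binom{k_1+k_{-1}}{k_1}\prod_{e:\,k_e\ge1}\binom{k_e+k_{e'}-1}{k_{e'}}.
\end{equation}

\subsubsection*{The laws $Q_\alpha$}

For $a>0$, consider the negative binomial law
\[
\pi_\varepsilon(a,j)=\frac{\Gamma(a+j)}{\Gamma(a)\,j!}\Big(\frac{1-\varepsilon}2\Big)^j\Big(\frac{1+\varepsilon}2\Big)^a,\qquad j=0,1,\dots,
\]
and let $\pi_\varepsilon(0,\cdot)$ be the point mass at $0$. The generating function of $\pi_\varepsilon(a,\cdot)$ is $f_\varepsilon(u)^a$, where $f_\varepsilon(u)=(1+\varepsilon)/(2-(1-\varepsilon)u)$. The function $t\mapsto\log f_\varepsilon(e^t)$ is analytic and bounded on the complex disc $|t|\le1/2$, uniformly in $\varepsilon\in(0,1)$. Hence there is an absolute constant $C_*\ge1$ such that
\begin{equation}\label{eq:taylor}
|\log f_\varepsilon(e^t)-\rho_\varepsilon t|\le C_*t^2\quad\text{for }|t|\le\tfrac12,\qquad\text{where }\rho_\varepsilon=\frac{1-\varepsilon}{1+\varepsilon}\in[1-2\varepsilon,1-\varepsilon].
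\end{equation}
For $\alpha>0$, define
\begin{equation}\label{eq:Q}
Q_\alpha(k)=\varepsilon^\alpha\frac{\Gamma(\alpha+k_1+k_{-1})}{\Gamma(\alpha)\,k_1!\,k_{-1}!}\Big(\frac{1-\varepsilon}2\Big)^{k_1+k_{-1}}\prod_{0<|e|<J}\pi_\varepsilon(k_e+\alpha,k_{e'})\prod_{|e|\ge J}\pi_{\varepsilon/2}(k_e,k_{e'}).
\end{equation}
Thus $(k_{-1},k_1)$ is negative multinomial, and on each side the numbers $k_e$ form a subcritical branching process whose immigration stops at $|e|=J$. So $Q_\alpha$ is a probability on finitely supported vectors. We write $E_\alpha$ for its expectation.

Let $a_1,\dots,a_{2J}$ denote $k_{-J},\dots,k_{-1},k_1,\dots,k_J$, in this order. If all the $a_i$ are positive and $Q_\alpha(k)>0$, then $k$ is the vector of crossing numbers of a loop that visits $\pm J$. Let $\mathcal K$ be the set of crossing vectors of loops such that
\begin{equation}\label{eq:good}
\min_ia_i\ge J^{3/4},\qquad\sum_{i=1}^{2J-1}\frac{(a_{i+1}-a_i)^2}{a_ia_{i+1}}\le1+6\sum_{i=2}^{2J-1}\frac1{a_i},\qquad2|k|\le H.
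\end{equation}
For $k\in\mathcal K$, put $G_\alpha(k)=4^{|k|}Q_\alpha(k)/\mathcal N(k)$. Finally, set
\[
c_*=\frac1{16C_*},\qquad\underline\alpha=10q+15,\qquad\overline\alpha=\min(1,c_*h/4)\,\omega.
\]
We use three lemmas, proved below.

\begin{lemma}\label{lm:gf}
There are numbers $\theta_1,\theta_2\in[-C,C]$, which depend on $p$ but not on $\alpha$, such that $E_\alpha[Z^r]=e^{\alpha\theta_r}$ for $r=1,2$. Moreover, $E_\alpha[\exp(c_*\varepsilon^2|k|)]\le e^{\alpha\omega}$.
\end{lemma}

\begin{lemma}\label{lm:good}
For $\alpha\in[\underline\alpha,\overline\alpha]$, we have $Q_\alpha(\mathcal K^c)\le CJ^{-2q-2}$.
\end{lemma}

\begin{lemma}\label{lm:ratio}
For $\alpha\in[\underline\alpha,\overline\alpha]$ and $k\in\mathcal K$, we have $G_\alpha(k)\le e^{C\omega}/(k_1+k_{-1})$.
\end{lemma}

\subsubsection*{Conclusion}

Let $\alpha_0,\dots,\alpha_K$ be the $K+1$ extremal points of $\mathcal T_K$ on $[-1,1]$, mapped affinely to $[\underline\alpha,\overline\alpha]$. Let $c_i=\prod_{j\ne i}\alpha_j/(\alpha_j-\alpha_i)$ be the value at $0$ of the $i$-th Lagrange polynomial. The $c_i$ alternate in sign, and so do the values $\pm1$ of $\mathcal T_K$ at its extremal points. By~\eqref{eq:cheb},
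\begin{equation}\label{eq:sumc}
\sum_i|c_i|=\mathcal T_K\Big(\frac{\overline\alpha+\underline\alpha}{\overline\alpha-\underline\alpha}\Big)\le e^{CK/\sqrt\omega}=e^{C\omega}.
\end{equation}
For $|\theta|\le C$, the Lagrange remainder formula for $\alpha\mapsto e^{\alpha\theta}$ gives
\begin{equation}\label{eq:extrap}
\Big|\sum_ic_ie^{\alpha_i\theta}-1\Big|\le e^{C\omega}\frac{(C\omega)^{K+1}}{(K+1)!}\le e^{C\omega}\big(CK^{-1/3}\big)^{K+1}\le K^{-K/4}\le J^{-q-1}.
\end{equation}
Define
\begin{equation}\label{eq:g}
g(\gamma)=\sum_{i=0}^Kc_i\,G_{\alpha_i}(k)\quad\text{if $\gamma$ is a loop with crossing numbers }k\in\mathcal K,
\end{equation}
and $g(\gamma)=0$ otherwise. Property (i) follows from the first condition in~\eqref{eq:good}.

The number $k_1+k_{-1}$ counts the returns to $0$, so it takes distinct values on the distinct initial loops of a given path. Lemma~\ref{lm:ratio} and~\eqref{eq:sumc} bound the sum in (ii) by $e^{C\omega}(1+\log H)$. This proves (ii).

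By~\eqref{eq:loopprob} and the definition of $G_\alpha$,
\[
\mathbf E_p[w]=\sum_ic_i\sum_{k\in\mathcal K}\mathcal N(k)\,4^{-|k|}Z(k)\,G_{\alpha_i}(k)=\sum_ic_i\,E_{\alpha_i}[Z\one_{\mathcal K}].
\]
By the Cauchy--Schwarz inequality and Lemmas~\ref{lm:gf} and~\ref{lm:good}, $E_{\alpha_i}[Z\one_{\mathcal K}]$ differs from $e^{\alpha_i\theta_1}$ by at most $e^{C\omega}J^{-q-1}$. With~\eqref{eq:sumc} and~\eqref{eq:extrap} we get $|\mathbf E_p[w]-1|\le e^{C\omega}J^{-q-1}\le J^{-q}$. This proves (iii). \qed

\subsection{Proof of Lemma~\ref{lm:gf}}

Let $(y_e)$ be positive numbers equal to $1$ for large $|e|$. Write $(f_e,\rho_e)$ for $(f_\varepsilon,\rho_\varepsilon)$ if $|e|<J$, and for $(f_{\varepsilon/2},\rho_{\varepsilon/2})$ otherwise. In both cases $0<\rho_e\le1-\varepsilon/2$. Put $u_e=1$ for large $|e|$ and, moving inwards, $u_e=y_ef_e(u_{e'})$. Summing~\eqref{eq:Q} from the outside in gives
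\begin{equation}\label{eq:theta}
E_\alpha\Big[\prod_ey_e^{k_e}\Big]=e^{\alpha\theta},\qquad\theta=-\log\frac{1-\frac{1-\varepsilon}2(u_1+u_{-1})}{\varepsilon}+\sum_{0<|e|<J}\log f_e(u_{e'}).
\end{equation}
This is valid provided all $u_e<2$ and the argument of the first logarithm is positive. The bounds below verify both conditions.

First take $y_e=z_e^r$ with $r\in\{1,2\}$. Put $d_i=r(2p_i-1)$, so that $|d_i|\le4L/J$. For $e>0$ we have $\log y_e=d_{e-1}-d_e+O(J^{-2})$. Let $t_e=\log u_e-d_{e-1}$, which vanishes for large $e$. If $|t_{e+1}|\le8L/J$, then~\eqref{eq:taylor} gives
\[
t_e=-d_e+\log f_e\big(\exp(d_e+t_{e+1})\big)+O(J^{-2})=\rho_et_{e+1}-(1-\rho_e)d_e+O(J^{-2}).
\]
Since $1-\rho_e\ge\omega/(2J)$ and $\omega\to\infty$,
\[
|t_e|\le\frac{8L}J-\frac{2L\omega}{J^2}+O(J^{-2})\le\frac{8L}J.
\]
By induction, $|\log u_e|\le12L/J$ for all $e>0$. The same holds for $e<0$ by symmetry. In~\eqref{eq:theta}, the argument of the first logarithm is therefore $1+O(1/\omega)$, and the sum has fewer than $2J$ terms of size $O(1/J)$. Hence $|\theta|\le C$.

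Now take $y_e=\exp(c_*\varepsilon^2)$ for $|e|\le e_0$, and $y_e=1$ beyond. By~\eqref{eq:taylor}, the bounds $0\le\log u_e\le4c_*\varepsilon$ propagate inwards, because
\[
c_*\varepsilon^2+(1-\varepsilon/2)\,4c_*\varepsilon+16C_*c_*^2\varepsilon^2=4c_*\varepsilon.
\]
So $u_e\le1+\varepsilon/2$ and $\log f_e(u_{e'})\le\varepsilon/4$. The argument of the first logarithm is at least $1/2$, and $\theta\le\log2+\omega/2\le\omega$. Let $e_0\to\infty$ and use monotone convergence. \qed

\subsection{Proof of Lemma~\ref{lm:good}}

Write $\rho=\rho_\varepsilon$. The law of $(k_{-1},k_1)$ factorizes as $\varpi(a)\,\pi_\varepsilon(a+\alpha,a')$, where
\[
\varpi(a)=\frac{\Gamma(\alpha+a)}{\Gamma(\alpha)\,a!}\,\rho^a(1-\rho)^\alpha.
\]
This law is symmetric in $(a,a')$, so the kernel $\pi_\varepsilon(a+\alpha,\cdot)$ is reversible for $\varpi$. Hence $a_1,\dots,a_{2J}$ is a stationary Markov chain with this kernel and marginal $\varpi$.

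\emph{First condition in~\eqref{eq:good}.} For an integer $j\ge0$,
\[
\sum_{a\le j}\frac{\Gamma(\alpha+a)}{\Gamma(\alpha)\,a!}=\frac{\Gamma(\alpha+j+1)}{\Gamma(\alpha+1)\,j!}\le(j+1+\alpha)^\alpha.
\]
Since $1-\rho\le2\varepsilon$, it follows that
\[
\varpi([0,J^{3/4}])\le(6\omega J^{-1/4})^\alpha\le J^{-\alpha/5}\le J^{-2q-3}.
\]
The generating function of $\varpi$ at $1+\varepsilon$ is at most $2^\alpha$. So $\varpi([J^{5/4},\infty))\le2^\omega\exp(-\omega J^{1/4}/2)$. With probability at least $1-CJ^{-2q-2}$, all the $a_i$ therefore lie in $\mathcal J=[J^{3/4},J^{5/4}]$.

\emph{Second condition.} Let $\xi_i=(a_{i+1}-a_i)^2/a_i$ if $a_i\in\mathcal J$, and $\xi_i=0$ otherwise. Given $a_i=a\in\mathcal J$, the mean of $a_{i+1}$ is within $2\varepsilon a+\alpha=o(\sqrt a)$ of $a$. Its variance is at most $2(a+\alpha)$, and its cumulant of order $r$ is at most $C_ra$ in absolute value. Hence
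\[
E_\alpha[\xi_i\mid a_i]\le3,\qquad E_\alpha[\xi_i^r\mid a_i]\le C_r\quad(r\ge2).
\]
By Burkholder's inequality, the martingale sum $\sum_{i:\,a_i\in\mathcal J}a_i^{-1}(\xi_i-E_\alpha[\xi_i\mid a_i])$ has $L^r$ norm at most $C_rJ^{1/2}J^{-3/4}$. Take $r$ large and apply Markov's inequality. Outside an event of probability $CJ^{-2q-2}$, this sum is at most $1/4$, all $\xi_i\le J^{1/2}$, and all $a_i\in\mathcal J$. Then $a_{i+1}\ge a_i/2$ for every $i$, and
\[
\sum_{i=1}^{2J-1}\frac{(a_{i+1}-a_i)^2}{a_ia_{i+1}}\le2\sum_{i=1}^{2J-1}\frac{\xi_i}{a_i}\le\frac12+6\sum_{i=1}^{2J-1}\frac1{a_i}\le1+6\sum_{i=2}^{2J-1}\frac1{a_i}.
\]

\emph{Third condition.} By Lemma~\ref{lm:gf} and the choice of $\overline\alpha$,
\[
Q_\alpha(2|k|>H)\le\exp(\alpha\omega-c_*h\omega^2/2)\le\exp(-c_*h\omega^2/4).
\]
This is smaller than any power of $1/J$. \qed

\subsection{Proof of Lemma~\ref{lm:ratio}}

Write $(a)_\alpha=\Gamma(a+\alpha)/\Gamma(a)$. In $4^{|k|}Q_\alpha(k)$, the factor raised to the power $k_e$ is $1-\varepsilon^2$ for $|e|<J$. It is $(1-\varepsilon)(1+\varepsilon/2)\le\exp(-\varepsilon/2)$ for $|e|=J$, and $1-\varepsilon^2/4\le1$ for $|e|>J$. Dividing~\eqref{eq:Q} by~\eqref{eq:count} gives
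\[
(k_1+k_{-1})G_\alpha(k)\le\frac{\varepsilon^\alpha}{\Gamma(\alpha)}\Big(\frac{1+\varepsilon}2\Big)^{\alpha(2J-2)}\frac{\prod_{i=1}^{2J-1}(a_i+a_{i+1})_\alpha}{\prod_{i=2}^{2J-1}(a_i)_\alpha}\,e^{-\varepsilon(a_1+a_{2J})/2}\prod_{i=2}^{2J-1}e^{-\varepsilon^2a_i}.
\]
After regrouping,
\begin{equation}\label{eq:regroup}
(k_1+k_{-1})G_\alpha(k)\le\sqrt{\mathsf b(a_1)\,\mathsf b(a_{2J})}\ \prod_{i=1}^{2J-1}\mathsf g(a_i,a_{i+1})\prod_{i=2}^{2J-1}e^{\alpha\varepsilon-\varepsilon^2a_i},
\end{equation}
where
\[
\mathsf b(a)=\frac{(2\varepsilon)^\alpha(a)_\alpha\,e^{-\varepsilon a}}{\Gamma(\alpha)},\qquad\mathsf g(a,a')=\frac{(a+a')_\alpha}{2^\alpha\sqrt{(a)_\alpha(a')_\alpha}}.
\]
We have $(a)_\alpha\le(a+\alpha)^\alpha$, and $t^\alpha e^{-t}\le\Gamma(\alpha+1)$ for $t\ge0$. Taking $t=\varepsilon(a+\alpha)$ gives $\mathsf b(a)\le\alpha(2e)^\alpha\le e^{C\omega}$.

Integrating $(\log\Gamma)'(x)=\log x-1/(2x)+O(x^{-2})$ over $[a,a+\alpha]$ gives
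\[
\log(a)_\alpha=\alpha\log a+\frac{\alpha(\alpha-1)}{2a}+O(\alpha^3/a^2).
\]
We also have
\[
\log\frac{a+a'}{2\sqrt{aa'}}\le\frac{(a-a')^2}{8aa'},\qquad\frac1{a+a'}\le\frac14\Big(\frac1a+\frac1{a'}\Big).
\]
So, for $a,a'\ge J^{3/4}$,
\[
\log\mathsf g(a,a')\le\frac{\alpha(a-a')^2}{8aa'}-\frac{\alpha(\alpha-1)}8\Big(\frac1a+\frac1{a'}\Big)+C\omega^3J^{-3/2}.
\]
Sum over $i$ and use the second condition in~\eqref{eq:good}. The logarithm of the two products in~\eqref{eq:regroup} is then at most
\[
C+\frac\alpha8+\sum_{i=2}^{2J-1}\Big(\alpha\varepsilon-\varepsilon^2a_i-\frac{\alpha(\alpha-4)}{4a_i}\Big).
\]
By the arithmetic--geometric mean inequality, each summand is at most $\varepsilon(\alpha-\sqrt{\alpha(\alpha-4)})\le4\varepsilon$. The total is at most $C+\omega/8+8\omega$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

Fix $(b,\sigma)\in\Theta$, and write $\P$ and $\E$ for $\P_{b,\sigma}$ and its expectation. Define the walk embedded in the continuous path by
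\[
T_0=0,\qquad T_{l+1}=\inf\{t>T_l:|X_t-X_{T_l}|=\eta\},\qquad S_l=X_{T_l}/\eta.
\]
Let $s$ be the scale function, $s'(y)=\exp(-\int_0^y2b/\sigma^2)$. By the strong Markov property, $(S_l)$ is a Markov chain with
\[
p_i=\frac{s(i\eta)-s((i-1)\eta)}{s((i+1)\eta)-s((i-1)\eta)}.
\]
The function $\log s'$ is Lipschitz with constant $2B/\kappa_0^2$. Hence $|p_i-1/2|\le L/J$ for some $L=L(A,B,\kappa_0)$. Writing $w=w(S_0,\dots,S_H)$, Proposition~\ref{prop:weights} gives
\begin{equation}\label{eq:wfacts}
|w|\le\overline w,\qquad|\wh w|\le\overline w,\qquad|\E[w]-1|\le J^{-q}.
\end{equation}

\subsubsection*{The walk is completed in time}

Apply It\^o's formula to $(X-i\eta)^2$. For large $J$, the mean exit time from $((i-1)\eta,(i+1)\eta)$ is at most $2\eta^2/\kappa_0^2$, from any starting point. Khasminskii's lemma then gives
\[
\E\big[\exp\big(\kappa_0^2(T_{l+1}-T_l)/(4\eta^2)\big)\,\big|\,\mathcal F_{T_l}\big]\le2.
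\]
With the value of $h$ in~\eqref{eq:tuning},
\begin{equation}\label{eq:time}
\P(T_{H+1}>1/2)\le2^{H+1}e^{-2hJ^2}\le2e^{-hJ^2}.
\end{equation}

\subsubsection*{The walk is read correctly}

Let $\zeta=n^{-1/2}\log n$. Since $n\ge N^{1+\delta}$,
\begin{equation}\label{eq:small}
J^3\zeta\log^2n\le CN^{-1/2},
\end{equation}
and in particular $\zeta<\eta$ for large $N$.

Let $\Omega_1$ be the event that $|X_t-X_{t'}|<\zeta$ for all $t,t'\le1$ with $|t-t'|\le\Delta$. The exponential martingale inequality gives $\P(\Omega_1^c)\le Cn^{-2}$.

Let $T_l'$ be the first time after $T_l$ at which $X=\eta S_l+\zeta(S_l-S_{l-1})$. Let $\Omega_2$ be the event that $T_l'<T_{l+1}$ for $1\le l\le H$. A failure at step $l$ means that $X$ goes back by $\eta$ before it advances by $\zeta$. By the scale function this has probability at most $C\zeta/\eta$. So $\P(\Omega_2^c)\le CJ^3\zeta$.

On $\Omega_1\cap\Omega_2\cap\{T_{H+1}\le1/2\}$, we claim that $\wh T_l\in[T_l,T_{l+1})$ and $\wh S_l=S_l$ for all $l\le H$. This holds for $l=0$. Suppose it holds for $l-1$. Since $|X-\eta S_{l-1}|<\eta$ on $[T_{l-1},T_l)$, we have $\wh T_l\ge T_l$. On $\Omega_1$ we have $T_l'-T_l>\Delta$. So the last grid time not exceeding $T_l'$ is later than $T_l$, and at that time $X$ is beyond the level $\eta S_l$. Hence $\wh T_l\le T_l'<T_{l+1}$. On $[T_l,T_{l+1})$ the path stays on the same side of $\eta S_{l-1}$ as $\eta S_l$, so $\wh S_l=S_l$. This proves the claim, and therefore
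\begin{equation}\label{eq:mismatch}
\P(\wh w\ne w)\le CJ^3\zeta+2e^{-hJ^2}.
\end{equation}
Together with~\eqref{eq:wfacts} and~\eqref{eq:small}, this gives
\begin{equation}\label{eq:meanweight}
|\E[\wh w]-1|\le C\,\overline w\,N^{-1/2}.
\end{equation}

\subsubsection*{Bias}

Fix $x\in I$. Put $\tau=\min(\tau_x,1)$, $U=U(x)$ and $\xi=U-\E[U\mid\mathcal F_\tau]$. The coefficients are bounded and $\sigma^2$ is Lipschitz. By the strong Markov property, $\E[\xi^2]\le\E[U^2]\le C$ and
\[
\big|\E[U\mid\mathcal F_\tau]-\sigma^2(X_\tau)\big|\le Cn^{-1/2}\quad\text{on }\{\tau\le1/2\}.
\]
On $\Omega_1\cap\{\tau\le1/2\}$ we have $|X_\tau-x|\le\zeta$. By~\eqref{eq:cover},
\begin{equation}\label{eq:bias}
\big|\E[\wh wU]-\sigma^2(x)\E[\wh w]\big|\le C\overline w\zeta+\big|\E[(\wh w-w)\xi]\big|+\big|\E[w\xi]\big|.
\end{equation}
For the second term, recall that $\wh w=w$ on $\Omega_1\cap\Omega_2\cap\{T_{H+1}\le1/2\}$. On $\Omega_1\cap\Omega_2^c$ we use $|\xi|\le C\log^2n$. On $\Omega_1^c\cup\{T_{H+1}>1/2\}$ we use the Cauchy--Schwarz inequality. This gives
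\[
\big|\E[(\wh w-w)\xi]\big|\le C\overline w\big(J^3\zeta\log^2n+n^{-1}+e^{-hJ^2/2}\big)\le C\,\overline w\,N^{-1/2}.
\]
For the third term, let $M_t=\E[w\mid\mathcal F_t]$. On $[T_l,T_{l+1}]$ with $l<H$, the Markov property shows that $M_t$ is an affine function of $s(X_t)$. Its values at the two levels $\eta(S_l\pm1)$ lie in $[-\overline w,\overline w]$. After $T_H$ the martingale is constant. Hence $d\langle M\rangle_t\le C\overline w^2\eta^{-2}dt$. Since $\xi$ is $\mathcal F_{\tau+\Delta}$-measurable and centred given $\mathcal F_\tau$,
\[
|\E[w\xi]|=\big|\E[(M_{\tau+\Delta}-M_\tau)\xi]\big|\le C\,\overline w\,Jn^{-1/2}\le C\,\overline w\,N^{-1/2}.
\]
By~\eqref{eq:meanweight} and~\eqref{eq:bias}, $|\E[\wh wU]-\sigma^2(x)|\le C\overline wN^{-1/2}$, uniformly over $\Theta$ and $x\in I$.

\subsubsection*{Conclusion}

Integrate over $\Pi$. The bias of $\wh m(x)$ is at most $C\overline wN^{-1/2}$. The summands in~\eqref{eq:estimator} are i.i.d.\ with second moment at most $C\overline w^2$. The risk is therefore at most $C\overline w^2/N$. Finally, $\overline w=e^{C\Lambda(J)}$ and $\Lambda(J)\le C\Lambda(N)$. \qed

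\subsection{Proof of Theorem~\ref{thm:functional}}

Fix $(b,\sigma)\in\Theta$, a grid time $t\le1/2$ and $r\ge2$. The difference $\overline U_t-\sigma^2(X_t)$ is the sum of two averages. The first is an average of $\ell$ martingale differences, each with $L^r$ norm at most $Cr$. The second is an average of the terms $\sigma^2(X_{t+i\Delta})-\sigma^2(X_t)+O(n^{-1/2})$, each with $L^r$ norm at most $C\sqrt{r\ell/n}$. By Burkholder's inequality, the $L^r$ norm of the difference is at most $Cr^2n^{-1/4}$. Taking $r=\log n$,
\[
\E\Big[\max_t|\overline U_t-\sigma^2(X_t)|\Big]\le Cn^{-1/4}\log^2n,
\]
where the maximum is over grid times $t\le1/2$.

When $\wh w\ne0$, the distance $|X_{\tau_x}-x|$ is at most the largest observed increment, for every $x\in I$. That increment has expectation at most $C\zeta$. Since $\sigma^2$ is Lipschitz and $n\ge N^2$,
\[
\E\big[\one_{\{\wh w\ne0\}}\|\wh a-\sigma^2_{|I}\|_\infty\big]\le Cn^{-1/4}\log^2n\le CN^{-1/2}\log^2N.
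\]
With~\eqref{eq:meanweight}, the bias of the estimator is at most $C\overline wN^{-1/2}\log^2N$. Its variance is at most $\overline w^2/N$. The logarithmic factor is absorbed in $e^{C\Lambda(N)}$. \qed

\subsection{Proof of Theorem~\ref{thm:ident}}

On $\Theta_1$ the function $V$ is continuous and uniformly bounded, and $\phi(y)\le e^{C|y|}$. By Girsanov's theorem and It\^o's formula,
\begin{equation}\label{eq:girsanov}
\frac{d\P_{b,\sigma}}{d\P_{0,\sigma}}\bigg|_{\mathcal F_t}=\phi(X_t)\exp\Big(-\int_0^tV(X_u)\,du\Big).
\end{equation}
The function $\phi$ solves the linear equation $\sigma^2\phi''=2V\phi$ with $\phi(0)=1$ and $\phi'(0)=b(0)/\sigma^2(0)$. For given $(\sigma,V)$, the density~\eqref{eq:girsanov} is thus affine in $b(0)$. This proves the ``if'' part.

For the converse, let $\Phi$ and $\Psi$ be bounded measurable functions on $\mathcal C([-A,A])$ and $\mathcal C([0,1/2])$. Take $g$ from Proposition~\ref{prop:weights} with $q=1$ and $h$ as in~\eqref{eq:tuning}, and set
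\[
Y=\Phi\big(\sigma^2_{|[-A,A]}\big)\sum_{l\le H}g(S_0,\dots,S_l)\,\one_{\{T_l\le1/2\}}\,\Psi\big((X_{T_l+u})_{u\le1/2}\big).
\]
If a term of the sum is nonzero, the path has covered $[-A,A]$, and $\sigma^2_{|[-A,A]}$ can be read from its quadratic variation. So $Y$ is a function of $(X_t)_{t\le1}$ alone. In each nonzero term we also have $X_{T_l}=0$. The strong Markov property, Proposition~\ref{prop:weights} and~\eqref{eq:time} give
\[
\E_{b,\sigma}[Y]\longrightarrow\Phi\big(\sigma^2_{|[-A,A]}\big)\,\E_{b,\sigma}[\Psi]\qquad\text{as }J\to\infty,
\]
uniformly over $\Theta$. As $A$ is arbitrary, the law of the path determines the joint law of $\sigma$ and $(X_t)_{t\le1/2}$.

Now fix $\sigma$ outside a null set, and fix $t\le1/2$. By~\eqref{eq:girsanov}, the function
\[
f\longmapsto\E_\Pi\Big[\phi(f(t))\exp\Big(-\int_0^tV(f(u))\,du\Big)\,\Big|\,\sigma\Big]
\]
is determined $\P_{0,\sigma}$-almost everywhere. It is continuous for the uniform norm. By ellipticity, the support of $\P_{0,\sigma}$ consists of all continuous paths starting at $0$. So the function is determined at all such paths. Approximating step functions, we find that
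\[
\E_\Pi\Big[\phi(y)\exp\Big(-\sum_it_iV(y_i)\Big)\,\Big|\,\sigma\Big]
\]
is determined for all $y,y_1,\dots,y_r\in\R$ and all $t_i>0$ with $\sum_it_i\le1/2$. Since $V$ is bounded, these Laplace transforms determine the measure $\E_\Pi[\phi(y)\one_{\{V\in\cdot\}}\mid\sigma]$. Its value at $y=0$ is the law of $V$ given $\sigma$. Its derivative at $y=0$ gives $\E_\Pi[b(0)\mid\sigma,V]$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

\subsubsection*{Construction of the coefficients}

After a reflection if necessary, choose $0<x_1<x_2$ with $[x_1,x_2]\subset I$. For the pointwise bound, choose instead $x_1<x<x_2$. Fix $\kappa\in(\kappa_0,\kappa_1)$. Let $f\ge0$ be smooth, positive exactly on $(x_1,x_2)$, and small enough that
\[
\sigma_0^2\equiv\kappa^2\qquad\text{and}\qquad\sigma_1^2=\kappa^2+f\]
both satisfy Assumptions~\ref{ass:bounds} and~\ref{ass:holder}. Put $\mu=B/2$ and $P^z=\P_{-\mu,\sigma_z}$ for $z\in\{0,1\}$, with expectation $E^z$. On $\mathcal F_1$, the laws $P^0$ and $P^1$ coincide outside the event
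\[
\mathcal H=\Big\{\max_{t\le1}X_t\ge x_1\Big\}.
\]

Let $v$ be smooth, with $0\le v\le1$, supported in $[x_1/4,3x_1/4]$ and equal to $1$ on $[x_1/3,2x_1/3]$. For $\lambda\in\mathbb C$, let $\psi_\lambda$ solve the Volterra equation
\[
\psi_\lambda(y)=1+\frac\lambda\mu\int_y^\infty\big(1-e^{-2\mu(u-y)/\kappa^2}\big)v(u)\psi_\lambda(u)\,du.
\]
Then $\frac12\kappa^2\psi_\lambda''-\mu\psi_\lambda'=\lambda v\psi_\lambda$, and $\psi_\lambda=1$ on $[3x_1/4,\infty)$. Picard iteration shows that $\lambda\mapsto\psi_\lambda(y)$ is entire and bounded by $e^{x_1|\lambda|/\mu}$ for every $y$. For $\lambda\ge0$ we have $1\le\psi_\lambda\le D(\lambda)$, where $D(\lambda)=\lim_{y\to-\infty}\psi_\lambda(y)$. Set
\[
O_t=\int_0^tv(X_u)\,du,\qquad Z_t(\lambda)=\psi_\lambda(X_t)\,e^{-\lambda O_t}.
\]
For every path and every $t\le1$, the map $\lambda\mapsto Z_t(\lambda)$ is entire, and
\begin{equation}\label{eq:type}
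|Z_t(\lambda)|\le e^{C_1|\lambda|},\qquad C_1=1+x_1/\mu.
\end{equation}

Let $\lambda\ge0$. Since $\psi_\lambda$ is constant where $\sigma_1\ne\sigma_0$, the process $Z(\lambda)$ is a bounded martingale under both $P^0$ and $P^1$. Under both laws $X_t\to-\infty$, so
\begin{equation}\label{eq:closure}
Z_t(\lambda)=D(\lambda)\,E^z\big[e^{-\lambda O_\infty}\,\big|\,\mathcal F_t\big].
\end{equation}
By Girsanov's theorem,
\begin{equation}\label{eq:density}
\frac{d\P_{b_\lambda,\sigma_z}}{dP^z}\bigg|_{\mathcal F_1}=\frac{Z_1(\lambda)}{\psi_\lambda(0)},\qquad\text{where }b_\lambda=-\mu+\kappa^2\frac{\psi_\lambda'}{\psi_\lambda}.
\end{equation}
As $\lambda\to0$, both $\psi_\lambda'$ and $\psi_\lambda''$ are $O(\lambda)$ uniformly on $\R$. Fix $\lambda_*\in(0,1]$ such that $|b_\lambda|\le B$ for $\lambda\in[0,\lambda_*]$. Reducing $\lambda_*$ makes the Lipschitz constants of these drifts as small as we wish.

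\subsubsection*{A martingale that is small on $\mathcal H$}

Let $K$ be a large integer, and put $\omega=K^{2/3}$ and $\tau=1/\omega$. Define
\[
P(u)=\frac{\mathcal T_K(2e^\tau u-1)}{\mathcal T_K(2e^\tau-1)}=\sum_{k=0}^Ka_ku^k.
\]
By~\eqref{eq:cheb}, the denominator is at least $\frac12(1+2\sqrt\tau)^K\ge\frac12e^\omega$. Thus $P(1)=1$, $0\le P\le1$ on $[e^{-\tau},1]$, and $|P|\le2e^{-\omega}$ on $[0,e^{-\tau}]$. On the unit circle $|P|\le15^K$, so $\sum_k|a_k|\le30^K$. By~\eqref{eq:closure},
\[
F_t:=\sum_{k=0}^K\frac{a_k}{D(k)}Z_t(k)=E^z\big[P(e^{-O_\infty})\,\big|\,\mathcal F_t\big].
\]
With probability $c_0=1-e^{-\mu x_1/(2\kappa^2)}$ the path never reaches $x_1/4$, and then $O_\infty=0$. Since also $O_\infty\ge O_1$, we obtain
\begin{equation}\label{eq:F}
F_0\ge c_0-2e^{-\omega},\qquad|F_1|\le\one_{\{O_1\le\tau\}}+2e^{-\omega}.
\end{equation}
On $\mathcal H$, the path crosses $[x_1/3,2x_1/3]$ during some time interval in which $v(X)=1$. If $O_1\le\tau$, this interval has length at most $\tau$. Apply the exponential martingale inequality on $\lceil1/\tau\rceil$ windows of length $2\tau$. This gives
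\begin{equation}\label{eq:fast}
P^z(\mathcal H\cap\{O_1\le\tau\})\le C\omega e^{-c\omega}.
\end{equation}

\subsubsection*{Reduction to admissible drifts}

The martingale $F$ involves values of $\lambda$ up to $K$, whose drifts need not be admissible. We reach them by extrapolation. Let $M=\lceil e^{2C_1+1}\rceil K$, so that $M\ge20K$. Let $\lambda_i=i\lambda_*/M$ for $0\le i\le M$, and let $\ell_i$ be the Lagrange polynomials of these nodes. Use the Lagrange remainder formula, Cauchy's estimate on circles of radius $M$, and~\eqref{eq:type}. For $0\le k\le K$ and $t\le1$,
\[
\Big|Z_t(k)-\sum_i\ell_i(k)Z_t(\lambda_i)\Big|\le(K/M)^{M+1}e^{2C_1M}\le e^{-M}.
\]
Moreover,
\[
\sum_i|\ell_i(k)|\le\sum_{i=0}^M\frac{(KM/\lambda_*)^M}{i!\,(M-i)!}\le(2eK/\lambda_*)^M.
\]
Define
\[
\nu_i=\psi_{\lambda_i}(0)\sum_{k=0}^K\frac{a_k\,\ell_i(k)}{D(k)},\qquad\widetilde F_t=\sum_{i=0}^M\nu_i\frac{Z_t(\lambda_i)}{\psi_{\lambda_i}(0)}.
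\]
Then $|\widetilde F_t-F_t|\le30^Ke^{-M}\le e^{-K}$ for $t\le1$. Combine this with~\eqref{eq:F} and~\eqref{eq:fast}. There are constants $C_2\ge1$ and $c_1>0$ such that, for large $K$,
\begin{equation}\label{eq:nu}
\|\nu\|_1:=\sum_i|\nu_i|\le K^{C_2K},\qquad\sum_i\nu_i=\widetilde F_0\ge\frac{c_0}2,\qquad\int_{\mathcal H}\widetilde F_1^2\,d(P^0+P^1)\le e^{-c_1\omega}.
\end{equation}

\subsubsection*{Conclusion}

Choose
\[
K=\Big\lfloor\frac{\log N}{4C_2\log\log N}\Big\rfloor,\qquad t_N=\tfrac12N^{-1/2}e^{c_1\omega/2}.
\]
Then $\|\nu\|_1\le N^{1/4}$, so $t_N\le1/(4\|\nu\|_1)$ for large $N$. Write $\delta_{i,z}$ for the point mass at $(b_{\lambda_i},\sigma_z)$, and set
\[
\Pi_0=\frac14\sum_{z=0}^1\Big(\delta_{0,z}+\sum_i\frac{|\nu_i|}{\|\nu\|_1}\delta_{i,z}\Big),\qquad\Pi_1=\Pi_0+t_N\sum_i\nu_i(\delta_{i,1}-\delta_{i,0}).
\]
Both are probability measures on $\Theta$. Their means satisfy
\begin{equation}\label{eq:sep}
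m_{\Pi_1}-m_{\Pi_0}=t_N\widetilde F_0\,f\ge\tfrac12c_0t_Nf.
\end{equation}

Let $\mathbf P_0$ and $\mathbf P_1$ be the corresponding laws of one path on $[0,1]$. Since $b_{\lambda_0}=-\mu$, we have $\mathbf P_0\ge(P^0+P^1)/4$. By~\eqref{eq:density},
\[
d(\mathbf P_1-\mathbf P_0)=t_N\widetilde F_1\,d(P^1-P^0).
\]
The density of $P^1-P^0$ with respect to $P^0+P^1$ is bounded in absolute value by $\one_{\mathcal H}$. So~\eqref{eq:nu} gives
\[
\chi^2(\mathbf P_1,\mathbf P_0)\le4t_N^2e^{-c_1\omega}=1/N.
\]
The Kullback divergence between $\mathbf P_1^{\otimes N}$ and $\mathbf P_0^{\otimes N}$ is therefore at most $1$. By \citet[Theorem~2.2]{tsybakov2009}, every test between two such laws has a maximal error probability of at least $e^{-1}/4$. Apply this to the test that selects whichever of $m_{\Pi_0}$ and $m_{\Pi_1}$ is nearer to $\wh m$. By~\eqref{eq:sep},
\[
\max_{\Pi\in\{\Pi_0,\Pi_1\}}\E_\Pi\big[\|\wh m-m_\Pi\|^2\big]\ge c\,t_N^2\|f\|^2.
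\]
The same argument applies at the point $x$, with $f(x)$ in place of $\|f\|$. Since $t_N^2=e^{c_1\omega}/(4N)$ and $\omega\asymp\Lambda(N)$, the theorem follows. \qed

\end{document}
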